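# A nearly linear-time algorithm for the separation of multi-row cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact separation for the model $P_I=\{(x,s)\in\mathbb Z^m\times\mathbb R^n_+ : x=f+Rs\}$ with a fixed number $m$ of rows. For two rows, Louveaux and Poirrier reduced this problem to $n$ integer hull computations followed by a linear program over the polar. We show that, for every fixed $m$, no integer hull is needed, and a most violated facet-defining inequality can be found deterministically in $O((n+\varphi)\log^2\varphi)$ arithmetic operations. Here $R$ and the point to be separated are scaled to integers, and $\varphi$ bounds $\log n$ and the bit length of every input entry. The bit complexity is $n\varphi\log^{O(1)}\varphi$. The hidden constants grow quickly with $m$, and the algorithm has not been implemented.

**Keywords** Integer Programming, Cutting Planes, Multi-row Cuts, Separation

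## 1 Introduction

A standard way to derive cutting planes from $m$ rows of a simplex tableau is to keep the integrality of the basic variables and the nonnegativity of the nonbasic ones, and to drop all other restrictions. This gives the set
$$P_I=\{(x,s)\in\mathbb Z^m\times\mathbb R^n_+ : x=f+Rs\}.$$
It was studied by Andersen, Louveaux, Weismantel and Wolsey [1] for two rows and by Borozan and Cornuéjols [6] in general. Its nontrivial facets are intersection cuts $\alpha^Ts\ge1$ from lattice-free convex sets. Finding the one most violated by a given point amounts to optimizing over the polar of $\operatorname{conv}(P_I)$.

Let $\varphi$ bound the bit length of the entries. Basu, Hildebrand and Köppe [4] describe the polar for any fixed $m$ using one integer hull per basis of $R$. There are up to $\binom nm$ such hulls, each with $O(\varphi^{m-1})$ vertices [10]. They also discuss generating the constraints with an integer feasibility oracle. For $m=2$, the main theorem of Louveaux and Poirrier [18] shows that the $n$ hulls of consecutive cones suffice, which leaves a linear program with $n$ variables and $O(n\varphi)$ constraints. The same paper gives a row generation method that is fast in experiments but has no polynomial bound. Later work gave a general-purpose row generation separator [19] and a separator for a subfamily of the cuts [23]. Recently, Bhardwaj and Narayanan [5] obtained a linear-size extended formulation of the split closure of the two-row model, which is a relaxation of $\operatorname{conv}(P_I)$.

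We prove two results, both for an arbitrary fixed $m$ and with the data scaled as in Section 2. The first is that, for a positive objective, the polar can be replaced by a bounded number of linear programs with $O(n)$ constraints each. These are found in $O((n+\varphi)\log^2\varphi)$ operations. The second is that an optimal vertex of the polar can be computed within the same bound, for any nonnegative objective. For two rows, this replaces the $O(n\varphi)$ cost of merely writing down the linear program of [18] by a bound for the whole separation problem that is nearly linear in $n+\varphi$. For more rows, it removes the factor $n^m$ in the description of [4]. We know of no earlier nearly linear bound for exact separation, even for $m=2$. Unlike those of [4, 18], our formulations depend on the point being separated.

Several ingredients are known. Branching on flat directions is due to Lenstra [17], and Eisenbrand [13] searches for the objective level at which a body becomes flat. Dash et al. [11] used flatness to show that every facet is a multi-branch split cut with boundedly many splits. Their argument starts from the facet, whereas we must branch without knowing it. Certificates with $2^m$ integer points go back to Doignon [12]; see also [2]. Making progress on one element of an unknown small certificate at a time is in the spirit of Clarkson [8]. Our search by removal of sectors follows an idea that Chen, Li and Yannakakis [7] used for contraction maps, with tropical medians [9] as query points. Finally, we use the linear-time linear programming methods of Megiddo [20] and Zemel [24]. The new part is the test of Lemmas 7–9, which lets these tools locate an unknown facet.

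Section 2 defines the small formulations and proves that they can be found quickly. Section 3 extracts an optimal facet from them, and Section 4 concludes. Appendix A treats the linear programs that occur.

## 2 Reducing the polar of $\operatorname{conv}(P_I)$ to a bounded number of flats

Throughout, $m$ is fixed, $k:=2^m$, and all constants depend on $m$ only. We assume that $f\in\mathbb Q^m\setminus\mathbb Z^m$ and that the columns $r^1,\dots,r^n$ of $R$ are integral. We also assume that $c\in\mathbb Z^n_+$ is a positive multiple of the point $s^*$ to be separated. A tableau and a basic solution each have a common denominator, so scaling brings them to this form. Let $\varphi\ge2$ bound $\log_2n$ and the bit lengths of the entries of $f$, $R$ and $c$.

**Notation 1.** A number, vector or matrix is *short* if its entries can be written over a common denominator, with numerators and denominator of $O(\varphi)$ bits. An *operation* is an arithmetic operation, rounding or comparison on short numbers.

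The size bounds below are effective, so thresholds of the form $2^{\pm O(\varphi)}$ can be computed from $m$ and $\varphi$.

Let $P$ be the projection of $\operatorname{conv}(P_I)$ on the $s$ variables. If $P$ is nonempty, it is a polyhedron with recession cone $\mathbb R^n_+$. Its polar is
$$Q:=\{\alpha\in\mathbb R^n_+ : \alpha^Ts\ge1\ \text{ for all } s\in P\},$$
and the vertices of $Q$ correspond to the facets of $P$ of the form $\alpha^Ts\ge1$ [22, Chapters 9 and 16]. If $P$ is empty, then $Q=\mathbb R^n_+$, and what follows remains true. The separation problem is
$$z^*:=\min\{c^T\alpha:\alpha\in Q\}.\tag{1}$$
For $\alpha\ge0$, consider the convex function
$$\psi_\alpha(x):=\min\{\alpha^Ts: s\ge0,\ f+Rs=x\}\in[0,\infty].$$
Then $\alpha\in Q$ if and only if $\psi_\alpha\ge1$ on $\mathbb Z^m$. We will instead impose this inequality on a few affine subspaces.

**Definition 1.** A *flat* of dimension $d$ is a set $F=p+U\mathbb R^d$, where $p$ and $U$ are integral, $U$ has rank $d$, and $F\cap\mathbb Z^m=p+U\mathbb Z^d$. It is short if $p$ and $U$ are. The *depth* of $\alpha$ on $F$ is
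$$\eta(\alpha,F):=\max\{0,\ 1-\min_{x\in F}\psi_\alpha(x)\}.$$
For a family $\mathcal F=(F_l)$ of flats, $Q(\mathcal F)$ is the set of all $\alpha\ge0$ with depth zero on every $F_l$.

By linear programming duality, $\alpha\ge0$ belongs to $Q(\mathcal F)$ if and only if there are vectors $a^l\in\mathbb R^m$ with
$$R^Ta^l\le\alpha,\qquad U_l^Ta^l=0,\qquad (p^l-f)^Ta^l\ge1\qquad\text{for all } l.\tag{2}$$
For at most $k$ flats, this system has $O(n)$ constraints, whatever the value of $\varphi$.

**Definition 2.** Let $C(F):=\{(\lambda,s)\in\mathbb R_+\times\mathbb R^n_+: Rs\in\lambda(p-f)+U\mathbb R^d\}$. A *packing* for $\mathcal F$ is a choice of pairs $(\lambda_l,s^l)\in C(F_l)$ with $\sum_ls^l\le c$. The $\lambda_l$ are its *weights*, and $z(\mathcal F)$ is the supremum of $\sum_l\lambda_l$ over all packings.

The packing problem is the dual of minimizing $c^T\alpha$ subject to (2). Hence $z(\mathcal F)=\min\{c^T\alpha:\alpha\in Q(\mathcal F)\}$. If $(\lambda,s)\in C(F)$ and $\lambda>0$, then $f+Rs/\lambda\in F$. Therefore
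$$\alpha^Ts\ge(1-\eta(\alpha,F))\,\lambda\qquad\text{for all }\alpha\ge0,\ (\lambda,s)\in C(F).\tag{3}$$

**Theorem 1.** *Let $m$ be fixed and $c>0$. One can compute, deterministically and in $O((n+\varphi)\log^2\varphi)$ operations, a list of $O(1)$ families of at most $2^m$ short flats with the following property. Every vertex of $Q$ that is optimal for (1) is also an optimal solution to $\min\{c^T\alpha:\alpha\in Q(\mathcal F)\}$ for some family $\mathcal F$ of the list.*

We first explain the geometry behind the proof. The optimality of a vertex $\alpha^*$ is certified by $k$ integer points, which we do not know. We keep one flat for each of them, initially $\mathbb R^m$. If $\alpha^*$ has depth zero on all of these flats, they form the required family. Otherwise we try to lower the dimension of one of them.

Suppose that the depths of $\alpha^*$ were known within a constant factor. We could then discount the weight on each flat by its depth, and ask where a little weight can be placed without much loss. These regions have bounded lattice width, and one of them contains its unknown point. There are $\varphi^{O(1)}$ possible guesses for the depths, but a region that turns out to be wide excludes a whole cone of guesses. This lets us examine only $O(\log\varphi)$ of them.

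We begin with four facts on the structure of $P$ and $Q$.

**Lemma 1.** *Every vertex $s$ of $P$ is short and satisfies $s\le\mathbf 1$.*

*Proof.* The point $x=f+Rs$ is integral. The columns in the support of $s$ are linearly independent, since otherwise $s$ could be moved in two opposite directions with $x$ fixed. If $s_j\ge1$, then $s$ is the midpoint of $s\pm e_j\in P$, which is impossible. Hence $x$ is short, and so is $s$ by Cramer's rule. □

**Lemma 2.** *For every real $c\ge0$, there are points $b^1,\dots,b^k\in\mathbb Z^m$ and a packing for the family $(\{b^l\})$ with total weight $z^*$.*

*Proof.* The set $Q$ is described by $\alpha\ge0$ and one inequality per vertex of $P$. By duality, there is a packing of weight $z^*$ for the family of all integer points in some box. These packings form a compact set. Choose one that minimizes $\sum_x\lambda_x\|x\|_2^2$.

Suppose that two distinct points $x,y$ of positive weight are congruent modulo 2, and let $\epsilon=\min\{\lambda_x,\lambda_y\}$. Transfer $\epsilon(1,s^x/\lambda_x)$ and $\epsilon(1,s^y/\lambda_y)$ to the integer point $(x+y)/2$. The result is a packing of the same weight with a smaller sum, a contradiction. So at most $2^m$ points have positive weight, and we pad the family with points of weight zero. □

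**Lemma 3.** *Let $c>0$, and let $\mathcal F$ have at most $k$ flats. From an optimal packing, one obtains in $O(n)$ operations an $n\times km$ matrix $T$ whose column space contains every minimizer of $c^T\alpha$ over $Q(\mathcal F)$. Each entry of $T$ is zero or an entry of $R$.*

*Proof.* We may set $s^l=0$ whenever $\lambda_l=0$. For a minimizer $\alpha$, equality holds throughout
$$c^T\alpha\ge\sum_l\alpha^Ts^l\ge\sum_l\lambda_l .$$
If $j$ is in the support of no $s^l$, then $\alpha_j=0$ because $c_j>0$. For every other $j$, fix an index $l(j)$ with $s^{l(j)}_j>0$. Complementary slackness in (2) gives $\alpha_j=(r^j)^Ta^{l(j)}$. These equations have the form $\alpha=Ta$, where $a$ stacks the vectors $a^l$. □

**Lemma 4.** *Every vertex $\alpha$ of $Q$ is short, and so is its depth on any short flat.*

*Proof.* The vertex $\alpha$ is optimal for some real $c>0$. By Lemma 2, it is also optimal over $Q(\mathcal F)$ for a family of $k$ points. By Lemma 3, $\alpha=Ta$, and we may discard columns of $T$ until the rest are independent. Then $a$ is a vertex of
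$$\{a: Ta\ge0,\ \ s^TTa\ge1\text{ for all vertices }s\text{ of }P\}.$$
This polyhedron has dimension at most $km$, and each constraint is short by Lemma 1. Thus $a$ and $\alpha$ are short.

The minimum of $\psi_\alpha$ on a short flat is the value of a linear program in $s\ge0$ with at most $m$ short equations. It is therefore infinite or short. □

Next come two computational tools. A *block polyhedron* is defined by nonnegativity, $O(1)$ short linear constraints, and $O(n)$ constraints $\sum_{e\in J_j}y_e\le c_j$. Here the $c_j$ are short positive integers, the blocks $J_j$ are disjoint and have size $O(1)$, and only $O(1)$ variables lie in no block. For $c>0$, the packings for $O(1)$ short flats form a block polyhedron, with blocks $(s^l_j)_l$.

**Lemma 5** (Megiddo [20], Zemel [24]). *In $O(n)$ operations, one can maximize a short linear function over a block polyhedron, obtaining a short optimal solution or detecting infeasibility or unboundedness.*

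Appendix A gives a proof that controls the size of the numbers.

The *lattice width* of a compact set $W\subseteq\mathbb R^d$ is the minimum, over nonzero $\pi\in\mathbb Z^d$, of its width $\max_W\pi^Tw-\min_W\pi^Tw$. By the flatness theorem [15], there is an integer $\omega$ such that every convex body of dimension $d\le m$ and lattice width greater than $\omega$ contains an integer point. Put $\tau_0:=1/(32k+2)$.

**Lemma 6.** *Let $F$ be a short flat of dimension $d\ge1$. Let the polytope $W\subseteq F$ be given as the image of a block polyhedron under a short affine map. In $O(n+\varphi)$ operations, one can do one of the following:*

*(a) declare $W$* thin*, and return $O(1)$ short flats of dimension $d-1$ in $F$ that cover $W\cap\mathbb Z^m$;*

*(b) declare $W$* wide*, in which case $y+\tau(W-y)$ contains an integer point for all $y\in F$ and $\tau\ge\tau_0$.*

*Proof.* We work in the coordinates $w\in\mathbb R^d$ of $F$. An empty $W$ is thin. Otherwise let $\Delta=W-W$. For $t=1,\dots,d$, use Lemma 5 to find a maximizer $w^t$ of the coordinate $w_t$ over $\{w\in\Delta:w_1=\dots=w_{t-1}=0\}$.

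Suppose that a vector of $2^{t-1}\Delta$ vanishes in its first $t-1$ coordinates. Subtracting $\beta_tw^t$, for a suitable $|\beta_t|\le2^{t-1}$, gives a vector of $2^t\Delta$ that vanishes in its first $t$ coordinates. So every vector of $\Delta$ equals $\sum_t\beta_tw^t$ with $|\beta_t|\le2^{t-1}$. If $H$ is the matrix with rows $w^t$, the width of $W$ along $\pi$ therefore lies between $\|H\pi\|_\infty$ and $2^d\|H\pi\|_\infty$.

If $H$ is singular, take a short primitive $\pi$ in its kernel. Otherwise, basis reduction [16] takes $O(\varphi)$ operations and gives a primitive $\pi$ for which $\|H\pi\|_2$ is within a factor $2^{(d-1)/2}$ of its minimum. In both cases, the width along $\pi$ is at most $4^d$ times the lattice width.

Compute the range of $\pi^Tw$ on $W$. If its length is at most $4^d\omega/\tau_0$, return the hyperplanes $\pi^Tw=t$ for the integers $t$ in this range. The extended Euclidean algorithm parametrizes them in $O(\varphi)$ operations. Otherwise the lattice width exceeds $\omega/\tau_0$, and (b) follows from the flatness theorem. □

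We now describe how the dimension of a flat is lowered. For the rest of this section, $c>0$. For the analysis only, fix an optimal vertex $\alpha^*$, together with points $b^l$ and a packing $(\lambda^*_l,s^{*l})$ from Lemma 2. Let $\mathcal F=(F_1,\dots,F_k)$ be a family of short flats, and write $\eta^*_l:=\eta(\alpha^*,F_l)$. Let $A$ be a nonempty set of indices of flats of positive dimension, and let $\mathcal F_{\bar A}$ consist of the flats with indices outside $A$.

**Definition 3.** The pair $(\mathcal F,A)$ is *correct* if

(a) $b^l\in F_l$ for all $l$,

(b) $A=\{l:\eta^*_l>0\}$,

(c) $z(\mathcal F_{\bar A})<z^*$.

The algorithm cannot test correctness, so we will run it on every choice of $A$. For a correct pair, define integers $v_l$ by
$$2^{-v_l-1}<\eta^*_l\le2^{-v_l}\qquad(l\in A).$$
By Lemma 4, $v$ lies in the grid $\{0,\dots,N\}^A$ for a known $N=O(\varphi)$. We give all grid points an additional coordinate, indexed by $0$ and equal to zero, and we put $A_0:=A\cup\{0\}$. The *sectors* at a grid point $u$ are
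$$S_i(u):=\{w: u_i-w_i\ge u_l-w_l\ \text{ for all } l\in A_0\},\qquad i\in A_0 .$$

A grid point $u$ is a guess for $v$. It defines discounts $\eta_l:=2^{-u_l}$ for $l\in A$ and $\eta_l:=0$ for $l\notin A$, and two values
$$z_t:=\sup\Big\{\sum_l(1-t\eta_l)\lambda_l:\ (\lambda_l,s^l)\text{ is a packing for }\mathcal F\Big\},\qquad t=1,2 .$$
Note that $0\le z_2\le z_1\le\infty$.

**Definition 4.** Suppose that $z_1<\infty$. For $\gamma>0$ and $i\in A$, let $\mu_i:=\gamma/(4k\eta_i)$. The set $W_i(\gamma)$ consists of the points $x=f+Rs^0/\mu_i$, where $(\mu_i,s^0)\in C(F_i)$ and there are pairs $(\lambda_l,s^l)\in C(F_l)$ with
$$s^0+\sum_ls^l\le c,\qquad(1-2\eta_i)\mu_i+\sum_l(1-2\eta_l)\lambda_l\ge z_2-\gamma .\tag{4}$$

For short $\gamma$, this is a polytope in $F_i$ to which Lemma 6 applies. The next two lemmas show that these sets capture an unknown point when $\gamma$ is small, and give information about $v$ when $\gamma$ is large.

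**Lemma 7.** *Let $(\mathcal F,A)$ be correct and $z_1<\infty$. If $z^*\ge z_2+\gamma/2$, then $b^i\in W_i(\gamma)$ for some $i\in A$.*

*Proof.* Since $b^l\in F_l$, the pairs $(\lambda^*_l,s^{*l})$ form a packing for $\mathcal F$. Put $\Lambda:=2\sum_l\eta_l\lambda^*_l$. Then $z^*-\Lambda\le z_2$, so $\Lambda\ge\gamma/2$ and $\theta:=\gamma/(2\Lambda)\in(0,1]$.

Take $\theta$ times this packing plus $1-\theta$ times a packing that attains $z_2$. With discounts $2\eta_l$, the result has value
$$\theta(z^*-\Lambda)+(1-\theta)z_2\ \ge\ z_2-\gamma/2 .$$
Some index $i$ satisfies $2\eta_i\lambda^*_i\ge\Lambda/k>0$. Then $i\in A$ and $\theta\lambda^*_i\ge\mu_i$. We can therefore detach the pair $(\mu_i,s^0):=(\mu_i/\lambda^*_i)(\lambda^*_i,s^{*i})$ from the $i$th component, leaving a remainder in $C(F_i)$. This gives a solution of (4) with $f+Rs^0/\mu_i=b^i$. □

**Lemma 8.** *Let $(\mathcal F,A)$ be correct, $i\in A$, and $\max\{z^*,z_1\}\le z_2+\gamma<\infty$. If $W_i(\gamma)$ is declared wide, then $v\notin S_i(u)$.*

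*Proof.* Suppose that $v\in S_i(u)$. Take $x\in W_i(\gamma)$ with a corresponding solution of (4), and put
$$\sigma:=\mu_i+\sum_l\lambda_l,\qquad\Gamma:=\eta_i\mu_i+\sum_l\eta_l\lambda_l .$$
By (4), $\sigma-2\Gamma\ge z_2-\gamma$. Adding $(\mu_i,s^0)$ to the $i$th component gives a packing, so $\sigma-\Gamma\le z_1\le z_2+\gamma$. Consequently
$$\Gamma\le2\gamma\qquad\text{and}\qquad z^*-\sigma\le2\gamma .$$

Let $\rho:=2^{u_i-v_i}$. Since $v\in S_i(u)$, we have $\rho\ge1$ and $\eta^*_l\le2^{u_l-v_l}\eta_l\le\rho\eta_l$ for $l\in A$. For $l\notin A$, both $\eta^*_l$ and $\eta_l$ vanish. Using (3),
$$z^*=c^T\alpha^*\ \ge\ \mu_i\psi_{\alpha^*}(x)+\sum_l(1-\eta^*_l)\lambda_l\ \ge\ \mu_i(\psi_{\alpha^*}(x)-1)+\sigma-\rho\Gamma .$$
It follows that, for all $x\in W_i(\gamma)$,
$$\psi_{\alpha^*}(x)-1\le\frac{4\rho\gamma}{\mu_i}=16k\,2^{-v_i}<32k\,\eta^*_i .$$

As $\eta^*_i>0$, there is a point $y\in F_i$ with $\psi_{\alpha^*}(y)=1-\eta^*_i$. By convexity, on $y+\tau_0(W_i(\gamma)-y)$ we have
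$$\psi_{\alpha^*}\le1-\eta^*_i+\tau_0(32k+1)\eta^*_i<1 .$$
Since $\alpha^*\in Q$, this set contains no integer point. This contradicts Lemma 6(b). □

Which of the two lemmas applies depends on the unknown value $z^*$. We therefore look for a threshold between them.

The finite numbers among $z^*,z_1,z_2$ are short. Choose a power of two $\delta=2^{-O(\varphi)}$ such that $z^*\le1/\delta$ and any two distinct ones differ by at least $\delta$. If $z_1<\infty$, put
$$\gamma_t:=2^t\max\{z_1-z_2,\delta\},\qquad t=0,\dots,t_{\max}:=2\log_2(1/\delta).$$
We call level $t$ *thin* if Lemma 6 declares $W_l(\gamma_t)$ thin for every $l\in A$. The flats returned for all $l$ then form the *cover* of that level. Otherwise the level is *wide at* some $i\in A$. No monotonicity in $t$ is assumed.

> **Algorithm 1: Querying a grid point $u$**
>
> The output is an index $i\in A_0$, a threshold $\zeta$ and, if $\zeta<\infty$, a cover.
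>
> 1. If $z_1=\infty$, return $(0,\infty)$.
> 2. If level $0$ is thin, return $(0,z_1)$ and the cover of level $0$.
> 3. If level $t_{\max}$ is wide at $i$, return $(i,\infty)$.
> 4. Otherwise find by bisection a $t$ such that level $t-1$ is wide at some $i$ and level $t$ is thin. Return $(i,\ z_2+\gamma_{t-1})$ and the cover of level $t$.

**Lemma 9.** *Algorithm 1 takes $O((n+\varphi)\log\varphi)$ operations. If $(\mathcal F,A)$ is correct, its output satisfies the following.*

*(a) If $z^*<\zeta$, then $v\notin S_i(u)$.*

*(b) If $z^*\ge\zeta$, then for some $l\in A$, the point $b^l$ lies in one of the flats returned for $F_l$.*

*Proof.* The algorithm examines $O(\log\varphi)$ levels, so the bound follows from Lemmas 5 and 6.

(a) In Steps 1 and 2, $\zeta=z_1$ and $i=0$. If $v\in S_0(u)$, then $\eta^*_l\le\eta_l$ for all $l$, and (3) gives $z_1\le z^*$. In Step 3, Lemma 8 applies with $\gamma=\gamma_{t_{\max}}$, which is at least $1/\delta\ge z^*$ and at least $z_1-z_2$. In Step 4, it applies with $\gamma=\gamma_{t-1}$.

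(b) In Step 4, we have $z^*\ge z_2+\gamma_t/2$, and Lemma 7 applies. In Step 2, it suffices by the same lemma to show that $z^*\ge z_2+\gamma_0$. If $z_1>z_2$, then $z_2+\gamma_0=z_1\le z^*$. If $z_1=z_2$, a packing that attains $z_2$ has $\sum_l\eta_l\lambda_l=0$, and hence no weight on $A$. Thus $z_2\le z(\mathcal F_{\bar A})<z^*$, which gives $z^*\ge z_2+\delta=z_2+\gamma_0$. □

We choose each query so that all its sectors contain many of the remaining guesses. Such points are the tropical medians of [9]. We need an integral one, computed without listing the guesses.

**Lemma 10.** *Let $X$ be obtained from the grid by removing $O(\log N)$ sectors at grid points. In $\log^{O(1)}N$ bit operations, one can either determine that $X$ is empty or find a grid point $u$ with $|X\cap S_i(u)|\ge|X|/|A_0|$ for all $i\in A_0$.*

*Proof.* Suppose that $X\ne\emptyset$, and define on $\mathbb R^{A_0}$ the convex function
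$$\Theta(u):=\sum_{w\in X}\Big(\max_{l\in A_0}(u_l-w_l)-\frac1{|A_0|}\sum_{l\in A_0}(u_l-w_l)\Big).$$
It is unchanged when a constant is added to all coordinates, and it is coercive on $u_0=0$. Let $u$ minimize $\Theta$ over the integer points, with $u_0=0$. Raising $u_i$ by one changes $\Theta$ by $|X\cap S_i(u)|-|X|/|A_0|$, so this quantity is nonnegative. In particular, every sector meets $X$. Sector $0$ gives $u_l\le N$ for all $l$, and sector $i$ gives $u_i\ge0$. Hence it is enough to minimize $\Theta$ over the grid.

The function $\Theta$ is affine on each cell of the arrangement of the hyperplanes $u_i-u_l\in\mathbb Z$, with $u_0=0$. By total unimodularity, these cells have integral vertices. So if some coordinates are fixed at integers, the minimum over the others in $[0,N]$ is attained at an integer point. The partial minima over the grid are therefore convex in each coordinate. Nested bisection then finds a minimizer with $O(\log^{|A|}N)$ evaluations.

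To evaluate $\Theta(u)$, note that membership in $X$ and the choice of the maximum depend only on comparisons of the differences $w_i-w_l$ with $O(\log N)$ integers. These comparisons partition the grid into the integer points of $\log^{O(1)}N$ polytopes. Each part lies inside or outside $X$, and on it $|A_0|$ times the summand is a nonnegative integer affine function. Its sum is the number of integer points in a polytope with one more dimension. Barvinok's algorithm [3] counts the integer points of a rational polytope in polynomial time in fixed dimension. It gives both $\Theta(u)$ and $|X|$ within the stated bound. □

> **Algorithm 2: Branching on $(\mathcal F,A)$**
>
> Initialization: $X:=\{0,\dots,N\}^A$.
>
> While $X\ne\emptyset$: compute $u$ by Lemma 10, obtain $(i,\zeta)$ from Algorithm 1, and set $X:=X\setminus S_i(u)$.
>
> Return the cover of a query with the smallest $\zeta$, or nothing if every $\zeta$ is infinite.

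**Lemma 11.** *On any pair, Algorithm 2 takes $O((n+\varphi)\log^2\varphi)$ operations and returns $O(1)$ short flats. If the pair is correct, then for some $l\in A$, the point $b^l$ lies in one of the flats returned for $F_l$.*

*Proof.* Every iteration removes at least a fraction $1/(k+1)$ of $X$. So there are $O(\log N)=O(\log\varphi)$ iterations, and the bound follows from Lemmas 9 and 10.

For a correct pair, some query removes $v$. By Lemma 9(a), this query has $\zeta\le z^*$. The smallest threshold is therefore also at most $z^*$, and Lemma 9(b) applies to it. □

*Proof of Theorem 1.* We build a tree of families of $k$ flats, with root $(\mathbb R^m,\dots,\mathbb R^m)$. At a node $\mathcal F$, consider every set $A$ of indices of flats of positive dimension, and add $\mathcal F_{\bar A}$ to the list. If $A\ne\emptyset$, also run Algorithm 2. For each $l\in A$ and each flat returned for $F_l$, create a child in which that flat replaces $F_l$.

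The sum of the dimensions drops by one from a node to its child. The tree thus has depth at most $mk$ and $O(1)$ nodes. Bit lengths grow by a constant factor at each depth, so all flats are short. Lemma 11 gives the running time.

Let $\alpha^*$ be any optimal vertex. Among the nodes with $b^l\in F_l$ for all $l$, which include the root, choose one of greatest depth. Put $A=\{l:\eta^*_l>0\}$. These flats have positive dimension, because $\alpha^*$ has depth zero on integer points. We have $\alpha^*\in Q(\mathcal F_{\bar A})$, and hence $z(\mathcal F_{\bar A})\le z^*$.

Suppose that this inequality is strict. Then $A\ne\emptyset$, since the packing of Lemma 2 shows that $z(\mathcal F)\ge z^*$. So the pair is correct, and Lemma 11 gives a child whose flats still contain the points $b^l$. This contradicts the choice of the node. Hence equality holds, and $\alpha^*$ is optimal over $Q(\mathcal F_{\bar A})$. □

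## 3 Separation algorithm

Theorem 1 does not say which family of the list is the right one. Even for the right family, some optimal solutions over $Q(\mathcal F)$ may be invalid. We resolve both difficulties by perturbing a bounded number of objective coefficients and testing a bounded number of candidates. The test is a form of Lenstra's algorithm [17].

**Lemma 12.** *For a short $\alpha\ge0$, one can decide whether $\alpha\in Q$ in $O(n+\varphi)$ operations.*

*Proof.* We have $\alpha\notin Q$ if and only if $\alpha^Ts<1$ for some vertex $s$ of $P$. By Lemma 1, such a vertex satisfies $s\le\mathbf 1$ and $\alpha^Ts\le1-\epsilon$ for a known $\epsilon=2^{-O(\varphi)}$. So $\alpha\notin Q$ if and only if
$$W=\{f+Rs: 0\le s\le\mathbf 1,\ \alpha^Ts\le1-\epsilon\}$$
contains an integer point.

Apply Lemma 6 to $W\cap F$, starting with $F=\mathbb R^m$. If this set is wide, it contains an integer point. If it is thin, recurse on the returned flats. For a flat of dimension zero, use Lemma 5. There are $O(1)$ calls in total. □

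**Theorem 2.** *Let $m$ be fixed and $c\in\mathbb Z^n_+$. A vertex of $Q$ that is optimal for (1) can be computed deterministically in $O((n+\varphi)\log^2\varphi)$ operations.*

*Proof.* By Lemma 4, there is a short integer $M$ with the following property. Let $g$ be any integer vector and $e$ any 0/1 vector. Then the vertices of $Q$ that minimize $Mg+e$ are exactly those that minimize $e$ among the vertices that minimize $g$. Indeed, two distinct values of $g$ on the vertices differ by at least $2^{-O(\varphi)}$, while the values of $e$ are at most $2^{O(\varphi)}$.

**Step 1.** Put $c^0:=Mc+\mathbf 1>0$. Every optimal vertex for $c^0$ is optimal for $c$. Apply Theorem 1 to $c^0$. For each listed family of finite value, compute an optimal packing and the matrix of Lemma 3. Placing these matrices side by side gives a short matrix $T$ with $O(1)$ columns. Its column space $V$ contains every optimal vertex for $c^0$.

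Gaussian elimination finds a row basis $J=\{j_1,\dots,j_q\}$ of $T$ in $O(n)$ operations, and $q=O(1)$. A vector of $V$ is determined by its coordinates in $J$.

**Step 2.** Put $c^t:=Mc^{t-1}+e_{j_t}$ for $t=1,\dots,q$. These vectors are short and positive. All optimal vertices for $c^q$ are optimal for $c^0$ and agree on $J$, so there is only one, say $\alpha^*$. Since $c^q>0$, it is the unique optimal solution for $c^q$ over $Q$. It is also optimal for $Mc^q+e_j$, for every $j$. Writing $z^*(g)$ for the value of (1) with objective $g$, we obtain
$$\alpha^*_j=z^*(Mc^q+e_j)-Mz^*(c^q),\qquad j\in J.\tag{5}$$

**Step 3.** Apply Theorem 1 to each of the $q+1$ objectives in (5), and compute $z(\mathcal F)$ for every listed family. For each objective, this gives $O(1)$ finite short numbers, one of which is its optimal value over $Q$. Substituting all combinations in (5) gives $O(1)$ short vectors of $V$, one of which is $\alpha^*$.

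Discard those that are not in $Q$, using a sign test and Lemma 12. Among the remaining vectors, $\alpha^*$ is the one with the smallest value for $c^q$.

We have used Theorem 1 and Lemmas 5 and 12 a bounded number of times, which gives the running time. □

Let $\alpha^*$ be the vertex returned. If $\alpha^{*T}s^*\ge1$, then $s^*\in P$. If $\alpha^{*T}s^*<1$ and $P\ne\emptyset$, then $\alpha^{*T}s\ge1$ defines a facet of $P$. It is a most violated one among the valid inequalities with right-hand side 1.

**Corollary 1.** *For fixed $m$, an optimal vertex for (1) can be computed deterministically in $n\varphi\log^{O(1)}\varphi$ bit operations.*

*Proof.* The algorithm performs $O(\log^2\varphi)$ basis reductions and extended gcd computations on short data of bounded dimension. A shortest lattice vector in fixed dimension can be found in $\varphi\log^{O(1)}\varphi$ bit operations [14], and we use it in place of basis reduction in Lemma 6. The same bound holds for an extended gcd [21], and for each arithmetic operation. The calls to Lemma 10 cost $\log^{O(1)}\varphi$ bit operations, and powers of two can be written down directly. The rest of the algorithm consists of $O(n\log^2\varphi)$ operations. □

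When the entries have length of order $\varphi$, this is within a polylogarithmic factor of the size of the input.

## 4 Conclusion

For any fixed number of rows, exact separation over $\operatorname{conv}(P_I)$ needs no integer hull computation. It reduces to $O(\log^2\varphi)$ basis reductions in dimension at most $m$ and $O(\log^2\varphi)$ linear programs, each solvable in linear time.

The result is asymptotic. Our bound on the size of the tree in Theorem 1 is doubly exponential in $m$, and we make no claim about practical speed relative to [18]. For two rows, the gain over the $O(n\varphi)$ size of that formulation appears once $n$ and $\varphi$ are both large compared with $\log^2\varphi$. We leave open whether the factor $\log^2\varphi$ can be removed, and whether the same bound holds for models that keep the bounds on the nonbasic variables.

## A Linear programs over block polyhedra

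We prove Lemma 5. The method is that of [20, 24]; we include it to check that all numbers remain short.

**Standard form.** Add slack variables and scale the data. The program becomes that of maximizing $g^Ty$ subject to $y\ge0$, $Gy=h$ and $\sum_{e\in J_j}y_e=c_j$, with integer data and $D=O(1)$ rows in $G$. At a vertex, all but at most $D$ blocks have a single positive variable, equal to $c_j$. Cramer's rule for the $O(1)$ remaining positive variables shows that every vertex is short.

Give each variable outside the blocks a block of its own, with a slack and a short capacity larger than all vertex coordinates. This preserves feasibility and any finite optimal value. The optimal value is concave and nondecreasing in this capacity. Hence the original program is unbounded if and only if doubling the capacity raises the value. We may thus assume that every variable lies in a block.

**Removing ties.** Number the variables $e=1,2,\dots$, and replace $g_e$ by
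$$\tilde g_e:=K^{2D+2}g_e+\sum_{t=0}^{2D+1}K^te^t$$
for a sufficiently large short integer $K$. An optimal vertex for $\tilde g$ is optimal for $g$. Writing $G_e$ for the columns of $G$, the dual problem is to minimize
$$\Phi(w)=h^Tw+\sum_jc_j\max_{e\in J_j}(\tilde g_e-w^TG_e),\qquad w\in\mathbb R^D .$$

At any $w$, at most $D$ of these maxima are attained more than once. Otherwise there are $D+1$ disjoint pairs with $\tilde g_e-\tilde g_{e'}=w^T(G_e-G_{e'})$. A linear dependence among the vectors $G_e-G_{e'}$ then gives $\sum_e\beta_e\tilde g_e=0$. Here $\beta\ne0$ is a short integer vector with at most $2D+2$ nonzero entries, and its size does not depend on $K$. For large $K$, this forces $\sum_e\beta_ee^t=0$ for $t=0,\dots,2D+1$. That is impossible, since Vandermonde matrices are nonsingular.

If the program is feasible, then $\Phi$ has a short minimizer, lying on a minimal face of the arrangement of the hyperplanes on which two pieces tie. So we minimize $\Phi$ over a short box that is large enough to contain such a point. Complementary slackness then fixes all but $D$ blocks and leaves a system of bounded size. A vertex of this system gives an optimal vertex. If the system has no solution, the program is infeasible.

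**Minimizing $\Phi$.** Consider any sum of an affine function and $O(n)$ maxima of $O(1)$ affine functions, with short coefficients. We show by induction on $D$ that it can be minimized in $O(n)$ operations over a polytope $\Pi$ with $O(1)$ short constraints. The case $D=0$ is immediate.

For a short hyperplane $\ell(w)=0$, the function
$$\chi(t):=\min\{\Phi(w):w\in\Pi,\ \ell(w)=t\}$$
is convex and piecewise linear, with short breakpoints. By induction, we can evaluate it at $0$ and at $\pm2^{-O(\varphi)}$ in $O(n)$ operations. This either finds a minimizer of $\Phi$, and we stop, or shows which open side of the hyperplane contains all minimizers. If the hyperplane misses $\Pi$, that side is known directly.

Megiddo's multidimensional search [20] uses $O(1)$ such queries and $O(n)$ further operations to determine the side for a fixed fraction of $O(n)$ given hyperplanes in fixed dimension. Its queries are formed by taking medians and by pairwise elimination to bounded depth, so they are short.

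Apply this search a bounded number of times to the hyperplanes on which two pieces of a maximum tie. At least half of the maxima are then known to be affine on an open set containing all minimizers. Move them into the affine term, which stays short. By convexity, the set of minimizers does not change. We repeat until $O(1)$ maxima remain and solve that problem directly. The costs form a geometric series with sum $O(n)$. □
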